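\documentclass[12pt, journal, onecolumn]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm,bm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}

\begin{document}
\title{Soft BIBD Gradient Codes by Rounding the Redundancy}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Gradient codes protect distributed learning against slow workers by giving each data piece to several of them. Sakorikar and Wang introduced Soft BIBD gradient codes, which have the loads and intersections of a balanced incomplete block design (BIBD) in expectation. Their existence theorem rests on three separate arguments: a rank computation for Reed--Muller codes, an explicitly solved linear system, and Farkas' lemma. In this paper, we prove the whole theorem with one distribution, obtained by randomly rounding the redundancy that a true design would have. Only one of its entries can be negative, and each part of the parameter region is settled by a one-line bound on that entry. The proof uses only counting and linearity of expectation. The same distribution works whenever any Soft BIBD gradient code exists.
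\end{abstract}

\section{Introduction}
When a gradient computation is spread over many workers, a few slow ones, called \emph{stragglers}, can delay the whole system. \emph{Gradient coding}~\cite{Tandon} assigns data redundantly, so that the gradient sum can be recovered or approximated without them. Kadhe, Koyluoglu, and Ramchandran~\cite{Kadhe} took the assignment from a BIBD. The error of their codes is the same for all straggler sets of a given size, but suitable designs are scarce.

Sakorikar and Wang~\cite{SW} therefore asked that the design constraints hold only in expectation, and called the resulting random codes \emph{Soft BIBD} gradient codes. Their main theorem~\cite[Theorem~1]{SW} gives a region of parameters in which these codes exist. Later work has developed other probabilistic constructions~\cite{JZW}, and a recent survey~\cite{CM} presents Soft BIBDs through the original linear system and its connection to Reed--Muller codes.

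With $n$ workers, the region in~\cite{SW} is a union of $n$ pieces of two different shapes, and the proof treats them separately. This raises a question: \emph{Can one explicit distribution prove the entire theorem?} We show that it can. In a true design, the loads and intersections determine the number $r$ of workers that hold each data piece. For general parameters $r$ is not an integer, so we replace it by a random neighboring integer $R$ of mean $r$. Existence then follows from an upper bound on $\E[1/R]$, and the hypotheses of the theorem give this bound directly (Section~\ref{sec:existence}).

Our contribution is this proof. The distribution itself is known in probability as an extremal case of the Dawson--Sankoff inequality~\cite{DS,Kwerel}; Section~\ref{sec:existing} describes this and other related work. Sections~\ref{sec:exact} and~\ref{sec:error}, which the main proof does not need, show that the construction reaches all feasible parameters and keeps the error guarantee of~\cite{SW}. None of our proofs relies on a cited result.

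\section{Problem Formulation}
We write $[n]=\{1,\dotsc,n\}$, and $\bm 1_k$ for the all-one column vector of length $k$. The \emph{weight} of $x^n\in\{0,1\}^n$ is its number of ones.

\subsection{Gradient Coding}
A gradient code with $k\ge1$ data pieces and $n$ workers is a binary $k\times n$ matrix $G$, whose column $j$ marks the pieces held by worker $j$. Suppose that only the workers in $\mathcal U\subseteq[n]$ respond, and let $G_{\mathcal U}$ consist of their columns. The normalized squared error is
\[
e(G,\mathcal U)=\frac1k\min_{\bm v\in\mathbb R^{|\mathcal U|}}\Vert G_{\mathcal U}\bm v-\bm 1_k\Vert_2^2 .
\]

An $(n,k,l,\lambda)$ Soft BIBD is a random gradient code with i.i.d.\ rows, in which each worker holds $l$ pieces and each pair of workers shares $\lambda$ pieces in expectation. Its row distribution is thus a non-negative solution $p:\{0,1\}^n\to\mathbb R$ of
\begin{align}
\sum_{x^n}p(x^n)&=1,\label{eq:total}\\
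\sum_{x^n:\,x_j=1}p(x^n)&=\frac lk, && j\in[n],\label{eq:load}\\
\sum_{x^n:\,x_i=x_j=1}p(x^n)&=\frac\lambda k, && 1\le i<j\le n.\label{eq:pair}
\end{align}
This is the system $A\bm p=\bm b$ of~\cite{SW}. The expected counts $l$ and $\lambda$ are non-negative real numbers. Throughout, $k\ge l\ge\lambda$. If $n=1$ or $l=0$, then $p(1^n)=l/k$ and $p(0^n)=1-l/k$ define a non-negative solution. We therefore assume $n\ge2$ and $l>0$.

\subsection{Existing Approaches}
\label{sec:existing}
The proof in~\cite{SW} has three parts. A real solution is obtained by identifying $A$ with a generator matrix of a second-order Reed--Muller code, which has full rank. The first piece of the region is handled by solving for a distribution that is constant outside $\{0^n,1^n\}$. The other pieces are handled by restricting to distributions that depend only on the weight, and applying Farkas' lemma. We keep the restriction to weights. One could make the Farkas step explicit with a solution on the weights $0,1,\tau$ for each $\tau\in\{2,\dotsc,n\}$, but each piece would still have its own distribution.

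The same system appears in the study of exchangeable Bernoulli variables. Fontana, Luciano, and Semeraro find the sharp range of the pair probability by listing the extreme rays of a cone and optimizing over them~\cite[Proposition~3.5]{FLS}. They also list the extreme solutions, which use at most three weights and include ours~\cite[Proposition~3.7]{FLS}. Pinelis~\cite{Pinelis} treats the case $l/k=1/2$ directly. The theorem of~\cite{SW} could be deduced from~\cite{FLS} by mixing the two extreme cases and then comparing each piece of the region with a boundary that depends on $\lfloor nl/k\rfloor$. Our proof does not need the extreme rays, the optimization, or the boundary.

The closest ideas come from lower bounds on the probability of a union of events. The Dawson--Sankoff bound~\cite{DS} is attained when the number of events that occur is either zero or one of two consecutive integers. Its optimality can be shown by linear programming~\cite{Kwerel}; see~\cite{YAT} for a survey. Kuai, Alajaji, and Takahara~\cite{KAT} express the probability of a union through the reciprocal of the number of events that occur. We use that device in the opposite direction, to construct a distribution.

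\section{Soft BIBD Gradient Codes}

\subsection{Existence and Construction}
\label{sec:existence}
The following is~\cite[Theorem~1]{SW}, with the region written as a list of cases.

\begin{theorem}
\label{thm:main}
The system \eqref{eq:total}--\eqref{eq:pair} has a real solution whenever $k\ge l\ge\lambda$. It has a non-negative solution if, in addition, one of the following holds:
\begin{enumerate}
\item[(i)] $2\lambda\ge l$ and $k\ge 3l-2\lambda$;
\item[(ii)] $l\ge\frac{n-1}{\tau-1}\lambda$ and $k\ge n\left(l-\frac{n-1}{\tau}\lambda\right)$ for some $\tau\in\{2,\dotsc,n\}$.
\end{enumerate}
\end{theorem}

To motivate the construction, consider a deterministic code with loads $l$, intersections $\lambda$, and all rows of weight $r$. Double counting gives $l(r-1)=(n-1)\lambda$ and $k=nl/r$. For arbitrary parameters, we accordingly define
\begin{equation}
\label{eq:r}
r=1+\frac{(n-1)\lambda}{l}\in[1,n].
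\end{equation}
Let $R$ equal $\lceil r\rceil$ with probability $r-\lfloor r\rfloor$, and $\lfloor r\rfloor$ otherwise. Then $R\in[n]$ and $\E[R]=r$. Put $k^*=nl\,\E[1/R]$, and define
\begin{equation}
\label{eq:p}
p(0^n)=1-\frac{k^*}{k},\qquad
p(x^n)=\frac lk\cdot\frac{\PP(R=w)}{\binom{n-1}{w-1}}
\quad\text{if $x^n$ has weight $w\ge1$.}
\end{equation}

\begin{lemma}
\label{lem:p}
The function $p$ in \eqref{eq:p} solves \eqref{eq:total}--\eqref{eq:pair}. It is non-negative if and only if $k\ge k^*$.
\end{lemma}

\begin{IEEEproof}[\bf Proof]
Exactly $\binom{n-1}{w-1}$ vectors of weight $w$ have $x_j=1$, so their total mass is $\frac lk\PP(R=w)$. Summing over $w$ gives~\eqref{eq:load}. For $i\ne j$, a fraction $\frac{w-1}{n-1}$ of these vectors also have $x_i=1$, so the sum in~\eqref{eq:pair} is $\frac lk\cdot\frac{r-1}{n-1}=\frac\lambda k$. Since $\binom nw=\frac nw\binom{n-1}{w-1}$, the nonzero vectors have total mass $\frac lk\E[n/R]=k^*/k$, which gives~\eqref{eq:total}. Only $p(0^n)$ can be negative.
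\end{IEEEproof}

In each case of Theorem~\ref{thm:main}, the first hypothesis bounds $R$ and the second then gives $k\ge k^*$.

\begin{IEEEproof}[\bf Proof of Theorem~\ref{thm:main}]
Lemma~\ref{lem:p} provides the real solution. In case (i), we have $R>r-1\ge\frac{n-1}{2}$. Hence, by~\eqref{eq:r},
\[
k^*=l\,\E\left[1+\frac{n-R}{R}\right]
\le l\left(1+\frac{2(n-r)}{n-1}\right)=3l-2\lambda\le k.
\]
In case (ii), we have $r\le\tau$, and so $R\le\tau$ because $\tau$ is an integer. Hence, again by~\eqref{eq:r},
\[
k^*=nl\,\E\left[1-\frac{R-1}{R}\right]
\le nl\left(1-\frac{r-1}{\tau}\right)=n\left(l-\frac{n-1}{\tau}\lambda\right)\le k.
\]
In both cases $p$ is non-negative by Lemma~\ref{lem:p}.
\end{IEEEproof}

\begin{remark}
Sampling a row does not require a table of $2^n$ probabilities. Choose each $w\in\{\lfloor r\rfloor,\lceil r\rceil\}$ with probability $\frac{nl}{kw}\PP(R=w)$, and choose $w=0$ otherwise. Then give the data piece to a uniformly random set of $w$ workers. The expected number of unassigned pieces is $k-k^*$, so the construction is most natural when $k$ is close to $k^*$.
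\end{remark}

\subsection{The Exact Parameter Region}
\label{sec:exact}
We next show that nothing is lost by using a single distribution. The criterion below restates the known range of pair probabilities~\cite[Proposition~3.5]{FLS}, and its necessity also follows from the Dawson--Sankoff inequality~\cite{DS}. We include the standard quadratic argument.

\begin{theorem}
\label{thm:exact}
An $(n,k,l,\lambda)$ Soft BIBD exists if and only if $k\ge k^*$.
\end{theorem}

For example, let $n=75$, $l=10$, and $\lambda=1$. Case (i) of Theorem~\ref{thm:main} does not apply, and case (ii) requires $\tau\ge9$ and $k\ge134$. Here $r=8.4$ and $k^*=750\left(\frac{0.6}{8}+\frac{0.4}{9}\right)\approx89.6$, so~\eqref{eq:p} gives a code for every $k\ge90$.

\begin{IEEEproof}[\bf Proof of Theorem~\ref{thm:exact}]
Sufficiency is Lemma~\ref{lem:p}. For necessity, let $W$ be the weight of a row of any Soft BIBD. By~\eqref{eq:load} and~\eqref{eq:pair},
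\[
\E[W]=\frac{nl}{k},\qquad \E[W^2]=\frac{nl+n(n-1)\lambda}{k}=\frac{nl}{k}\,r.
\]
With $t=\lfloor r\rfloor\ge1$, we obtain
\[
0\stackrel{(a)}{\le}\frac{\E[(W-t)(W-t-1)]}{t(t+1)}
=1-\frac{nl}{k}\cdot\frac{2t+1-r}{t(t+1)}
\stackrel{(b)}{=}1-\frac{k^*}{k}.
\]
Here $(a)$ holds because $W$ is an integer, and $(b)$ holds because $\frac1R=\frac{2t+1-R}{t(t+1)}$ for $R\in\{t,t+1\}$.
\end{IEEEproof}

\subsection{Error of the Construction}
\label{sec:error}
The error bound of~\cite[Theorem~2]{SW} is stated for the region of Theorem~\ref{thm:main}, but it depends only on~\eqref{eq:load} and~\eqref{eq:pair}. It therefore applies to our construction for every $k\ge k^*$. For completeness, we give the argument of~\cite{SW} in scalar form.

\begin{theorem}
\label{thm:error}
Let $\bm G$ be an $(n,k,l,\lambda)$ Soft BIBD and let $0\le s<n$. Every fixed set $\mathcal U$ of $n-s$ workers satisfies
\[
\E[e(\bm G,\mathcal U)]\le 1-\frac{l^2(n-s)}{kl+k\lambda(n-s-1)}.
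\]
\end{theorem}

\begin{IEEEproof}[\bf Proof]
Put $m=n-s$, and let $Y$ be the weight of one row of $\bm G_{\mathcal U}$. Then $\E[Y]=ml/k$ and $\E[Y^2]=m(l+(m-1)\lambda)/k$. Use the decoding vector $c\bm 1_m$ with $c=\E[Y]/\E[Y^2]$. Since the rows are identically distributed,
\[
\E[e(\bm G,\mathcal U)]\le\E[(cY-1)^2]=1-\frac{(\E[Y])^2}{\E[Y^2]}=1-\frac{l^2m}{kl+k\lambda(m-1)},
\]
as claimed.
\end{IEEEproof}

\section{Conclusion}
We have proved the existence theorem for Soft BIBD gradient codes with one distribution, one count, and two elementary inequalities. The relation $k=nl/r$ for a combinatorial design becomes $k\ge nl\,\E[1/R]$ for a Soft BIBD, where $R$ is the random rounding of $r$. This condition is necessary and sufficient, and the regions found by Sakorikar and Wang arise from linear upper bounds on $1/R$.

\end{document}
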